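# Sound and Tight Roundoff Error Distributions for Expressions with Boundedly Repeated Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to bound, with certainty, the output and roundoff error distributions of an arithmetic expression over independent random inputs. Repeated variables are the main obstacle. We overcome it when each variable occurs at most $k$ times, for any fixed $k$. For an expression with $n$ leaves over $+,-,\times,\div$, and inputs with efficiently approximable quantiles, we deterministically compute the distribution functions of the exact output and of the largest error allowed by the standard floating-point model, to within any additive $\varepsilon$. The time is $(n/\varepsilon)^{O_k(\log n)}$ times a polynomial in the bit length of the data. It is polynomial for expressions that need a bounded number of registers. No assumption on conditioning, degree or treewidth is made, and the precision enters only through the bit length. We also obtain the distribution of the actual error, at a cost that depends on the number of floating-point values. Removing that dependence, or the bound on $k$, would derandomize approximate counting for all Boolean formulas. Our constants are very large, and we do not claim a practical tool.

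## 1 Introduction

Numerical code is often run on random data, such as sensor readings or the draws of a sampler. Its worst-case error can then be a poor guide, and one would rather know a threshold that the error respects with probability 99%. Random testing estimates such a threshold quickly, but the estimate may be wrong. Constantinides, Dahlqvist, Rakamarić and Salvia [8] therefore asked for *sound* answers, that is, statements about probabilities that are themselves certain. Their tool PAF propagates bounds on distribution functions through the syntax tree of an expression.

This works well when the operands of each operation are independent, but a repeated variable makes them dependent. One can allow for an unknown dependence, as PAF does, and accept a gap that need not close as the discretization is refined. Or one can subdivide the input space, at a cost exponential in the number of repeated variables. Can a sound analysis be both tight and efficient when almost every variable is repeated? We show that it can, in quasi-polynomial time, provided that no single variable is repeated more than a constant number of times.

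The word *tight* needs a comment. The standard model lets each operation err by any amount within the unit roundoff. At each input there is thus a largest error that the model allows. The distribution of this quantity is the best information available to an analysis based on that model, and it is what we compute. The actual error is usually smaller. We compute its distribution too, at a higher cost.

Our contributions are the following.

(i) For every fixed bound on repetition, we give sound and arbitrarily tight bounds on the output distribution and on the error distribution in the standard model, at any precision (Theorem 1). These yield error thresholds that are optimal for that model up to a slack in confidence (Corollary 1).

(ii) We do the same for the actual error, at a cost depending on the size of the format (Theorem 2).

(iii) We derive both results from a general method for real-valued tree computations (Theorem 3) and a structural property of interval arithmetic (Lemma 2).

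(iv) We show that the two main restrictions cannot be dropped without derandomizing Boolean formulas (Proposition 1).

All proofs are in the Appendix.

## 2 Overview Through an Example

Let $X,Y$ be independent standard normal variables, and evaluate $(X+Y)\times(X-Y)$ exactly. The result is at most $0$ with probability $1/2$. An analysis in the style of PAF knows the distribution of each operand and asks a solver which pairs of operand values can occur. Here all pairs can occur, so it must allow every coupling of the two operands. If they are equal, the probability is $0$. If they are opposite, it is $1$. The analysis can therefore only report $[0,1]$, however fine its discretization.

With two variables one can subdivide the inputs instead. This is no longer feasible for

$$\prod_{i=1}^{m}\sum_{j=1}^{m}x_{ij}\;-\;\prod_{j=1}^{m}\sum_{i=1}^{m}x_{ij}. \tag{1}$$

Each variable occurs only twice, but every row interacts with every column, so the treewidth grows with $m$. Quantizing intermediate values is also unsafe in general, since a later cancellation can make every discarded digit matter. Theorem 1 analyzes (1) in time polynomial in $m$ and $1/\varepsilon$.

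Our algorithm never quantizes an intermediate value. It builds a short list of input vectors on which testing provably gives the right answer. Suppose that a block of variables occurs only within a few subexpressions, and that we wish to shorten a list of candidate values for this block. The rest of the expression sees a candidate only through the values of those subexpressions. We show that it acts on these values like a combination of polynomially many low-degree inequalities. It is enough to preserve the frequency of every such inequality, on average over the other variables.

On a finite list, every low-degree inequality is equivalent to one determined by a few members of the list. The quality of a sublist can thus be measured by comparing a few copies of the subexpressions, evaluated side by side. We arrange that every remaining free variable has an occurrence outside these subexpressions. The comparisons then form a problem of the same kind with one repetition fewer, which we solve recursively.

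## 3 Preliminaries

### 3.1 Expressions

As in [8], an expression is a binary tree. Its leaves are variables or rational constants, and its internal nodes are $+,-,\times,\div$. It has $n\ge2$ leaves, and it is *read-$k$* if each variable labels at most $k$ of them.

The *Strahler number* of a leaf is $0$. That of an internal node is the larger of its children's numbers, plus one if they are equal. We write $s$ for the number of the root. Then $s\le\log_2 n$, and $s+1$ registers suffice to evaluate the tree. Expression (1), evaluated from left to right, has $s=3$.

### 3.2 Floating-Point Arithmetic

Let $\mathbb F$ be a finite floating-point format with rounding to nearest. Let $u$ be its unit roundoff, $\omega$ half its smallest positive number, and $\Omega$ its largest finite number. In the *standard model* [13], an operation $\circ$ on $a$ and $b$ returns

$$(a\circ b)(1+\delta)+\zeta,\qquad |\delta|\le u,\quad |\zeta|\le\omega. \tag{2}$$

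A *run* at input $x$ gives the leaves their exact values and chooses $\delta,\zeta$ separately at each operation. It *fails* if it divides by zero or meets $|a\circ b|>\Omega$. We use the following quantities.

- $f(x)$ is the exact value of the expression, or $\bot$ after a division by zero.
- $\mathrm{lo}(x)$ and $\mathrm{hi}(x)$ are the least and greatest results of a run. Both are $\bot$ if some run fails.
- $\mathrm{err}(x)=\max(\mathrm{hi}(x)-f(x),\,f(x)-\mathrm{lo}(x))$, or $\infty$ if some run fails.
- $\hat f(x)$ is the actual floating-point result, with leaves rounded when loaded. It is $\bot$ after an overflow or a division by zero.

An inequality involving $\bot$ is false. If the leaves hold floating-point numbers and no run fails, the actual computation is a run, so $|\hat f-f|\le\mathrm{err}$. Other leaves can be handled soundly by multiplying them by $1$.

### 3.3 Probability Theory

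The inputs are independent real random variables. Let $L$ be the bit length of the problem description, including $u,\omega,\Omega$ and the tolerance. An input is *effective* if, given $N$, we can compute in time $\mathrm{poly}(N,L)$ a list of $N$ rationals whose empirical cumulative distribution function (CDF) is uniformly within $2/N$ of its own. Approximate quantiles provide such a list for uniform, normal, Laplace and Rayleigh distributions, for their roundings to $\mathbb F$, and for explicit finite distributions.

A list of input vectors is *$\varepsilon$-accurate* for an event if the frequency of the event in the list is within $\varepsilon$ of its probability. Throughout, $0<\varepsilon\le1/2$.

## 4 Distribution of Outputs and Roundoff Errors

### 4.1 The Standard Model at Any Precision

**Theorem 1.** *For every $k$ there are a constant $C_k$ and a deterministic algorithm that does the following. Given a read-$k$ expression with independent effective inputs, it outputs a list of at most $(n/\varepsilon)^{C_k}$ input vectors in time*
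$$(n/\varepsilon)^{C_k(s+1)}\,\mathrm{poly}(L).$$
*The list is $\varepsilon$-accurate for the events*
$$f\le t,\qquad \mathrm{lo}\le t,\qquad \mathrm{hi}\le t,\qquad \mathrm{err}\le t,\qquad \mathrm{err}\le t|f|,$$
*simultaneously for all real $t$. It is also $\varepsilon$-accurate for every Boolean combination of three such events, each with its own threshold.*

Shifting an empirical CDF by $\pm\varepsilon$ therefore gives a sound pair of bounding CDFs, or p-box, of width at most $2\varepsilon$. The Boolean combinations cover the error jointly with the output lying in an interval.

Let $q(\alpha)=\inf\{t:\mathbb P[\mathrm{err}\le t]\ge\alpha\}$.

**Corollary 1.** *Under the hypotheses of Theorem 1, and in the same time, one can compute for any given rational $0<\alpha\le1-2\varepsilon$ a threshold $t^*$ with*
$$q(\alpha)\le t^*\le q(\alpha+2\varepsilon).$$
*If $t^*$ is finite and the leaves hold floating-point numbers, then $\mathbb P[|\hat f-f|\le t^*]\ge\alpha$.*

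When $\mathrm{err}(x)$ is finite, some run attains it. Hence no analysis that relies only on (2) can certify a threshold below $t^*$ at confidence $\alpha+2\varepsilon$.

One may instead take $\zeta=0$ and model the $\delta$'s as independent random variables, as in [8]. The perturbed expression minus the original is then a read-$2k$ expression. If the $\delta$'s are effective, Theorem 1 gives its distribution as well.

### 4.2 The Actual Error

**Theorem 2.** *Theorem 1 also holds for the events*
$$\hat f\le t,\qquad |\hat f-f|\le t,\qquad |\hat f-f|\le t|f|,$$
*with $n|\mathbb F|/\varepsilon$ in place of $n/\varepsilon$ in the size and time bounds.*

No model of rounding errors is involved here. In particular, they are not assumed to be independent or unbiased.

## 5 Tame Computations

We now isolate the property of these computations that the algorithm uses.

**Tame maps.** Let $Z$ be a subset of a real space of dimension at most $c$. A *cell* is the set of points of $Z$ at which at most $c$ polynomials of degree at most $c$ have prescribed signs in $\{-1,0,1\}$. A map from $Z$ to a space of dimension at most $c$ is *$(c,P)$-tame* if $Z$ can be partitioned into at most $P$ cells, on each of which every coordinate of the map is a quotient of polynomials of degree at most $c$ with nonvanishing denominator. We always take $P\ge2$.

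A *test* of degree $c$ is a function $\operatorname{sign}g$, where $g$ is a real polynomial of degree at most $c$. A product of tests is a test.

**Networks.** A *network* is a binary tree in which each node $v$ takes values in a set $Z_v$ of real vectors. A leaf holds a constant or a function of one variable. An internal node applies a map to the values of its children. The network is *$(c,P)$-tame* if:

- every node map is $(c,P)$-tame; and
- for every path from a node to an ancestor, and all fixed values of the children hanging off the path, the map computed along the path is $(c,P)$-tame.

The point is that $c$ does not grow with the length of the path. An *antichain* is a set of nodes none of which is a descendant of another. A node counts as lying below itself.

**Lemma 1.** *For all $k,c$ there is a $c'$ with the following property. In a $(c,P)$-tame network, take an antichain $I$ of at most $k$ nodes and fix all leaves not below $I$. Then the map from the values at $I$ to the root value is $(c',P^{c'})$-tame. A test of degree $c$ at the root becomes a linear combination of tests of degree $c'$ on the values at $I$, with coefficients of absolute sum at most $c'P^{c'}$.*

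**Interval arithmetic.** The *interval network* of an expression holds at each node either a closed interval or $\bot$. A leaf with value $y$ holds $[y,y]$. An internal node forms the set $J$ of all results of its operation on its children's intervals, and returns
$$J\cdot[1-u,1+u]+[-\omega,\omega].$$
It returns $\bot$ instead if a child is $\bot$, a divisor contains $0$, or $J\not\subseteq[-\Omega,\Omega]$. We encode $[a,b]$ as $(0,a,b)$ and $\bot$ as $(1,0,0)$.

**Lemma 2.** *The interval network computes $[\mathrm{lo},\mathrm{hi}]$, and it returns $\bot$ exactly when some run fails. It is $(O(1),O(n^9))$-tame, with absolute constants. The same bound holds for exact evaluation.*

Each step along a path makes case distinctions, so the obvious bound on the number of cells is exponential. The proof obtains a polynomial bound by making all the steps monotone.

## 6 Algorithm

**Theorem 3.** *For all $k,c$ there are a constant $C$ and a deterministic algorithm that does the following. It is given a $(c,P)$-tame read-$k$ network with at most $n$ leaves and Strahler number at most $s$, together with $P$. The variables are independent, and each is uniform on a given list of $N$ values. On such inputs, all node values are rational and can be computed in time $\tau$. With $B=nNP/\varepsilon$, the algorithm outputs at most $B^C$ input vectors in time $B^{C(s+1)}\mathrm{poly}(\tau)$. For every test of degree $c$ at the root, its average over these vectors is within $\varepsilon$ of its expectation.*

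The algorithm only evaluates the network and never constructs the cells. It is defined by induction on $k$. In this section, implicit constants depend only on $k$ and $c$.

### 6.1 Splitting the Variables

A variable of the network is *inside* an antichain $I$ if all its leaves lie below $I$. Let $V(I)$ consist of the variables that are inside $I$ but inside no proper subset of $I$. Each of them has a leaf below every node of $I$, so $V(I)\ne\emptyset$ implies $|I|\le k$. The set $V(\{\mathrm{root}\})$ contains all the variables.

Let $v$ be the leftmost internal node in $I$. Name its children $v_1,v_2$ so that the Strahler number of $v_1$ is at least that of $v_2$. Form $I_1$, $I_2$, $I_3$ by replacing $v$ with $v_1$, with $v_2$, and with both. Then
$$V(I)=V(I_1)\sqcup V(I_2)\sqcup V(I_3).$$

A partial assignment $\rho$ is *ready for $I$* if it assigns every variable inside a proper subset of $I$, and no variable of $V(I)$. Algorithm 1 takes such a pair and returns $M$ assignments to $V(I)$, where $M$ is a multiple of $N$ chosen in the proof. The main call is Sample($\{\mathrm{root}\},\emptyset$).

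**Algorithm 1.** Sample($I,\rho$)

```
1  if V(I) is empty: return M copies of the empty assignment
2  if all nodes of I are leaves:
3      return the list of the one variable in V(I), repeated M/N times
4  candidates = []
5  for a1 in Sample(I1, ρ):
6      for a2 in Sample(I2, ρ a1):
7          for a3 in Sample(I3, ρ a1 a2):
8              append a1 a2 a3 to candidates
9  return Thin(I, ρ, candidates)
```

### 6.2 Thinning a List of Candidates

Thin must reduce $M^3$ candidates to $M$. The next lemma replaces arbitrary linear inequalities by ones written in terms of the candidates themselves. It needs no general-position assumption.

**Lemma 3.** *For each $D$ there is an explicit finite set $\mathcal Q$ of integer polynomials in $D^2+1$ vectors of $\mathbb R^D$ with the following property. For all $y_1,\dots,y_K,\lambda\in\mathbb R^D$ there are $Q\in\mathcal Q$ and indices $i_1,\dots,i_{D^2}$ such that*
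$$\operatorname{sign}\langle\lambda,y_j\rangle=\operatorname{sign}Q(y_{i_1},\dots,y_{i_{D^2}};y_j)\qquad\text{for all }j.$$

For a test $\theta$ at the root, let $\bar\theta(\rho)$ be its expectation over the variables that $\rho$ leaves unassigned.

**Lemma 4.** *Assume Theorem 3 for $k-1$. Let $\rho$ be ready for $I$, with $V(I)\neq\emptyset$, and let $a_1,\dots,a_K$ be $K=M^3$ assignments to $V(I)$. One can compute indices $\sigma_1,\dots,\sigma_M$ such that every test $\theta$ of degree $c$ satisfies*
$$\Big|\frac1M\sum_{i=1}^M\bar\theta(\rho a_{\sigma_i})-\frac1K\sum_{j=1}^K\bar\theta(\rho a_j)\Big|=O\big(P^{c'}M^{-1/4}\big).$$
*This takes time $M^{O(1)}\mathrm{poly}(\tau)$, plus $M^{O(1)}$ calls to the algorithm for $k-1$ with tolerance $M^{-O(1)}$. The networks in these calls are $(O(1),P^{O(1)})$-tame. They have at most $n$ leaves, Strahler number at most $s+1$, and evaluation time $O(\tau)$.*

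## 7 Limits of the Analysis

A running time polynomial in $\log(1/\varepsilon)$ cannot be expected. Already for uniform bits $X_i$, computing $\mathbb P[\sum a_iX_i\le t]$ exactly is the #P-hard problem of counting knapsack solutions. The other two restrictions meet a different barrier.

**Proposition 1.** *From a Boolean formula $\varphi$ of size $n$ over $m$ variables one can construct, in polynomial time, each of the following.*

*(a) An expression on uniform bits whose exact value is $\varphi$.*

*(b) A format of precision $O(m+\log n)$, and a read-2 expression with one effective input and $s=1$, for which $\mathbb P[\hat f>0]$ is the acceptance probability of $\varphi$.*

Suppose that Theorem 1 held with an exponent independent of $k$, or that Theorem 2 held with $\log|\mathbb F|$ in place of $|\mathbb F|$. Acceptance probabilities of all Boolean formulas could then be approximated additively in deterministic quasi-polynomial time. To our knowledge this is open, and such algorithms imply new formula lower bounds [3, 25]. Part (b) thus separates the two notions of error: at high precision, the standard model is tractable where the actual arithmetic can encode arbitrary formulas.

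## 8 Related Work

Arithmetic on bounds for distributions was developed by Williamson and Downs [26], and repeated variables remain a recognized difficulty for it [10]. Bouissou et al. [6] track affine dependencies, and PrAn [17] applies their method to roundoff errors. PAF [8], our starting point, prunes infeasible operand pairs with a solver. The recent ProbTaylor [24] applies moment inequalities to a Taylor expansion of the error. These methods are sound and are implemented, but none guarantees a prescribed tightness at subexponential cost.

Subdivision methods [5, 22] can converge, at a cost exponential in the dimension. Efficient deterministic guarantees are known for sums of independent variables [16], for polynomials of constant degree on Boolean or Gaussian inputs [9], and for discrete programs of bounded treewidth [20]. Expression (1) is in none of these classes.

Bounded repetition is also studied in derandomization. Pseudorandom generators [11, 14] give subexponential algorithms for Boolean formulas and oblivious branching programs with few reads. Published identity tests cover multilinear read-$k$ formulas [1] and general read-4 formulas [15]. Those problems concern finitely many states or exact vanishing. Ours concerns the order between real values that can take exponentially many possibilities and be arbitrarily close.

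Several ingredients are classical. Merging and thinning lists is the method of Matoušek [18] and Chazelle and Matoušek [7]. They work with one explicit point set, whereas our points depend on exponentially many assignments to the other variables. Derandomizing a high moment by conditional expectations follows Berger and Rompel [4]. Trading one dependency for several parallel copies is in the spirit of Babai, Nisan and Szegedy [2]. Lemma 3 is a form of Rockafellar's conformal decomposition [21]. The exactness in Lemma 2 is Moore's observation on single-occurrence expressions [19], and its halving argument resembles Gusfield's for parametric shortest paths [12].

## 9 Conclusions and Future Work

For every fixed bound on repetition, the output and standard-model error distributions of an expression can be certified to any additive tolerance in quasi-polynomial time. The time is polynomial when the number of registers is bounded. The certificate is a polynomial-size list of test inputs.

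We do not know whether polynomial time is possible for all tree shapes. Our constant $C_k$ grows very quickly, because each level of the induction passes to a space of polynomials in many copies of the previous values. Reducing it is the main step towards an implementation. Square roots and transcendental functions also remain open, since they do not preserve tameness.

## References

1. M. Anderson, D. van Melkebeek, I. Volkovich. Deterministic polynomial identity tests for multilinear bounded-read formulae. *Comput. Complexity* 24, 2015.
2. L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS* 45, 1992.
3. E. Ben-Sasson, E. Viola. Short PCPs with projection queries. ICALP 2014.
4. B. Berger, J. Rompel. Simulating $(\log^c n)$-wise independence in NC. *JACM* 38, 1991.
5. R. Beutner, C.-H. L. Ong, F. Zaiser. Guaranteed bounds for posterior inference in universal probabilistic programming. PLDI 2022.
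6. O. Bouissou, E. Goubault, J. Goubault-Larrecq, S. Putot. A generalization of p-boxes to affine arithmetic. *Computing* 94, 2012.
7. B. Chazelle, J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms* 21, 1996.
8. G. Constantinides, F. Dahlqvist, Z. Rakamarić, R. Salvia. Rigorous roundoff error analysis of probabilistic floating-point computations. CAV 2021; arXiv:2105.13217.
9. A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC 2014.
10. N. Gray, M. De Angelis, S. Ferson. The creation of Puffin, the automatic uncertainty compiler. arXiv:2110.10153.
11. R. Gurjar, B. L. Volk. Pseudorandom bits for oblivious branching programs. arXiv:1708.02054.
12. D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, Berkeley, 1980.
13. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, 2002.
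14. R. Impagliazzo, R. Meka, D. Zuckerman. Pseudorandomness from shrinkage. FOCS 2012.
15. N. Kaplan, A. Shpilka. Polynomial identity testing for read-4 arithmetic formulas. CCC 2026.
16. J. Li, T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. arXiv:1303.6071.
17. D. Lohar, M. Prokop, E. Darulova. Sound probabilistic numerical error analysis. iFM 2019.
18. J. Matoušek. Approximations and optimal geometric divide-and-conquer. *JCSS* 50, 1995.
19. R. E. Moore. *Interval Analysis*. Prentice-Hall, 1966.
20. B. Peterseim, M. Lopuhaä-Zwakenberg. Fixed-parameter tractable inference for discrete probabilistic programs, via string diagram algebraisation. arXiv:2604.25321.
21. R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, 1969.
22. S. Sankaranarayanan, A. Chakarov, S. Gulwani. Static analysis for probabilistic programs: inferring whole program properties from finitely many paths. PLDI 2013.
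23. P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. HICSS 1971.
24. Y. Tao, H. Fu, J. Chen, J.-B. Jeannin. Probabilistic floating-point round-off analysis via concentration inequalities. arXiv:2605.04232.
25. R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM J. Comput.* 42, 2013.
26. R. C. Williamson, T. Downs. Probabilistic arithmetic I. *Int. J. Approx. Reasoning* 4, 1990.

## Appendix A: Proofs

### A.1 Proofs for §5

**Proof of Lemma 1.** We first record a closure property. Placing two tame maps side by side, or composing them, multiplies their numbers of cells and changes $c$ to a value depending only on $c$. For a composition, intersect a cell of the first map with the preimage of a cell of the second. The pulled-back sign conditions become polynomial after multiplication by an even power of the denominators.

The paths from $I$ to the root meet at no more than $k-1$ branching nodes, which cut their union into at most $2k-1$ paths. The map from $I$ to the root is composed of these path maps and branching node maps. The first claim follows.

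On each cell, a test at the root equals a test of bounded degree on the values at $I$, again by clearing denominators. The indicators of $g>0$, $g<0$ and $g=0$ are
$$\tfrac12(\operatorname{sign}g^2+\operatorname{sign}g),\qquad \tfrac12(\operatorname{sign}g^2-\operatorname{sign}g),\qquad 1-\operatorname{sign}g^2. \tag{3}$$
Hence the indicator of a cell, multiplied by a test, is a combination of tests of bounded degree with bounded coefficient sum. Summing over the cells and enlarging $c'$ proves the second claim. ∎

**Proof of Lemma 2.** The two children of a node use disjoint sets of parameters $\delta,\zeta$, so every pair of their possible values occurs in some run. By induction, each node holds exactly the set of its possible values, or $\bot$ exactly when some run fails at or below it. A node map is determined by a bounded number of comparisons between sums, products and quotients of endpoints, so it is $(O(1),O(1))$-tame.

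It remains to treat a path. The argument $\bot$ forms a cell of its own. If an off-path child is $\bot$, or an off-path divisor contains $0$, the path map is constant. Otherwise it is a composition of $\ell=O(n)$ steps of the forms
$$J\mapsto J+A,\qquad J\mapsto J\cdot A,\qquad J\mapsto-J,\qquad J\mapsto1/J,\qquad\text{guard},$$
where $A$ is a fixed interval. The reciprocal fails if $0\in J$. The guard fails if $J\not\subseteq[-\Omega,\Omega]$, and is otherwise the identity.

*Step 1: the signs of the denominators.* Choose a point in each $A$. Push a real number $y$ through the steps using these points and ignoring the guards. Until a division by zero occurs, each value obtained is a constant or a Möbius function $(\alpha y+\beta)/(\gamma y+\kappa)$. Cut the line at the isolated zeros and poles of the denominators. This gives $O(\ell)$ points and open intervals. On each, either some denominator vanishes or all denominators have fixed nonzero signs.

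Take $y$ to be the left endpoint of the path's argument, and fix the piece containing it. Until a failure occurs, the pushed value lies in the current interval. If a denominator vanishes, the result is therefore $\bot$. Otherwise each interval to be inverted contains a number of known sign. By inserting a negation before and after the reciprocal where necessary, we may assume that this number is positive. The reciprocal then fails exactly when the left endpoint of its argument is at most $0$.

*Step 2: monotonicity.* Encode $[a,b]$ by $(h_1,h_2)=(b,-a)$, and let any pair containing $+\infty$ stand for $\bot$. We claim that each step has the form
$$h_i'=\max\big(\phi_{i1}(h_1),\phi_{i2}(h_2)\big),\qquad i=1,2, \tag{4}$$
where the $\phi_{ij}$ are nondecreasing maps of $[-\infty,+\infty]$ fixing both ends. An unused entry equals $-\infty$ everywhere except at $+\infty$. Thus failure persists.

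- Addition translates each coordinate, and negation swaps the coordinates.
- Multiplication by a scalar $\alpha$ scales both coordinates by $|\alpha|$, and swaps them if $\alpha<0$. Multiplication by $[\alpha_1,\alpha_2]$ is the coordinatewise maximum of the results for $\alpha_1$ and $\alpha_2$.
- The guard sends a coordinate to $+\infty$ if it exceeds $\Omega$.
- The reciprocal sets $h_1'=-1/h_2$ if $h_2<0$, and $h_1'=+\infty$ otherwise. It sets $h_2'=-1/h_1$ if $h_1>0$, and $h_2'=-\infty$ otherwise.

Each entry has $O(1)$ *breakpoints*: points of $\mathbb R$ between which it is Möbius or constant, possibly infinite.

*Step 3: counting breakpoints.* Nondecreasing maps commute with maxima. So the composition of two maps of the form (4), with entries $\phi_{ij}$ and $\psi_{ij}$, again has that form, with entries
$$\max(\phi_{i1}\circ\psi_{1j},\ \phi_{i2}\circ\psi_{2j}).$$

Suppose that all entries have at most $b$ breakpoints. On the union of its nonconstant open pieces, a nondecreasing $\psi$ takes each value at most once. Hence $\phi\circ\psi$ has at most $2b$ breakpoints. Two such compositions have a common refinement with at most $4b$ breakpoints, and on each of its $4b+1$ or fewer open pieces they coincide or cross at most twice. Their maximum therefore has at most $12b+2$ breakpoints. Halving the path recursively gives $O(\ell^{\log_2 12})=O(\ell^4)$ breakpoints for the whole path.

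Now fix the piece from Step 1, the breakpoint or open piece containing each of $h_1$ and $h_2$, and the outcome of the comparison in each maximum of (4). This gives $O(\ell^9)$ cells, each defined by boundedly many conditions of bounded degree. On each cell the result is $\bot$, or each of its endpoints is a constant or a Möbius function of one argument endpoint.

Exact evaluation is the case of degenerate intervals, $u=\omega=0$ and no guards. ∎

### A.2 Proofs for §6

**Proof of Lemma 3.** Let the $y_j$ span a space of dimension $d$. Choose $d$ coordinates such that projection onto them is injective on this space. After projecting, and replacing $\lambda$ by the corresponding functional, we may assume that the $y_j$ span $\mathbb R^d$. Consider
$$\Gamma=\big\{\mu\in\mathbb R^d:\ \operatorname{sign}\langle\mu,y_j\rangle\in\{0,\operatorname{sign}\langle\lambda,y_j\rangle\}\text{ for all }j\big\}.$$
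This polyhedral cone contains $\lambda$. It contains no line, because the $y_j$ span.

By the theorems of Minkowski and Carathéodory, $\lambda$ is a positive combination of at most $d$ vectors $\mu_i$ generating extreme rays of $\Gamma$. The combination is empty if $\lambda=0$. Each $\mu_i$ is orthogonal to $d-1$ linearly independent vectors among the $y_j$. So $\langle\mu_i,y\rangle$ is a positive multiple of plus or minus the determinant of those vectors and $y$.

For fixed $j$, no two of the numbers $\langle\mu_i,y_j\rangle$ have opposite signs. The sign of a positive combination of them therefore does not depend on the weights. Hence $\operatorname{sign}\langle\lambda,y_j\rangle$ is the sign of a sum of at most $d$ signed determinants, evaluated at $y=y_j$. This sum uses fewer than $D^2$ further vectors. Let $\mathcal Q$ contain all such sums, over all choices of coordinates, number of terms and signs. ∎

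**Proof of Lemma 4.** Let $b$ denote the variables that are neither assigned by $\rho$ nor in $V(I)$. Let $z_j(b)$ be the tuple of values at $I$ on input $\rho a_jb$. Let $y_j(b)\in\mathbb R^D$ list all monomials of degree at most $c'$ in $z_j(b)$, so that $D=O(1)$.

*Step 1: reduction to finitely many tests.* Put $m=D^2$. For $\pi=(Q,i_1,\dots,i_m)\in\mathcal Q\times[K]^m$ and $\sigma\in[K]^M$, define
$$h_\pi(j,b)=\operatorname{sign}Q\big(y_{i_1}(b),\dots,y_{i_m}(b);y_j(b)\big),$$
$$\Delta_\pi(\sigma,b)=\frac1M\sum_{i=1}^M h_\pi(\sigma_i,b)-\frac1K\sum_{j=1}^K h_\pi(j,b).$$

Fix $b$. The leaves not below $I$ do not depend on $j$. By Lemma 1, the value of $\theta$ on $\rho a_jb$ is a combination of functions $\operatorname{sign}\langle\lambda,y_j(b)\rangle$. The coefficients and the vectors $\lambda$ do not depend on $j$, and the coefficient sum is at most $c'P^{c'}$. By Lemma 3, each of these functions of $j$ equals some $h_\pi(\cdot,b)$. The error to be bounded is therefore at most
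$$c'P^{c'}\,\mathbb E_b\max_\pi|\Delta_\pi(\sigma,b)|\ \le\ c'P^{c'}\,\Psi(\sigma)^{1/(2r)},\qquad \Psi(\sigma)=\sum_\pi\mathbb E_b\,\Delta_\pi(\sigma,b)^{2r}, \tag{5}$$
where we take $r=6m$.

*Step 2: a random choice is good.* For uniform $\sigma\in[K]^M$, the quantity $\Delta_\pi$ is an average of $M$ independent centered terms, each at most $2$ in absolute value. In the expansion of its $2r$-th moment, only products involving at most $r$ distinct terms survive. There are at most $M^rr^{2r}$ of these, so $\mathbb E_\sigma\Delta_\pi^{2r}\le(2r)^{2r}M^{-r}$. There are $|\mathcal Q|M^{3m}=|\mathcal Q|M^{r/2}$ choices of $\pi$. Hence
$$\mathbb E_\sigma\Psi(\sigma)=O(M^{-r/2}).$$

*Step 3: estimating $\Psi$.* Let $\nu_\sigma(j)=|\{i:\sigma_i=j\}|/M-1/K$, so that $\sum_j|\nu_\sigma(j)|\le2$. Then
$$\Psi(\sigma)=\sum_{j_1,\dots,j_{2r}}w(j_1,\dots,j_{2r})\prod_{i=1}^{2r}\nu_\sigma(j_i),\qquad w(j_1,\dots,j_{2r})=\sum_\pi\mathbb E_b\prod_{i=1}^{2r}h_\pi(j_i,b).$$

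Each product inside $\mathbb E_b$ is a test of bounded degree on $m+2r$ of the tuples $z_j(b)$. We compute these tuples by a single network. Take the subtrees rooted at $I$, and let each of their nodes hold $m+2r$ values, one for each candidate involved. Leaves assigned by $\rho$ or by the candidates become constants. Join the subtrees, one at a time, by nodes that concatenate values.

This network has at most $n$ leaves, Strahler number at most $s+1$ and evaluation time $O(\tau)$. Its path maps consist of boundedly many original path maps side by side, possibly followed by appending constant coordinates. It is therefore $(O(1),P^{O(1)})$-tame.

The network is also read-$(k-1)$. Indeed, since $\rho$ is ready for $I$, every variable inside $I$ is assigned by $\rho$ or belongs to $V(I)$. So each variable of $b$ has a leaf that is not below $I$, and at most $k-1$ leaves below $I$.

The algorithm for $k-1$ thus estimates each expectation to within $M^{-r}/(|\mathcal Q|K^m)$. This gives each $w$ to within $M^{-r}$. Substituting the estimates gives a function $\tilde\Psi$ with $|\tilde\Psi(\sigma)-\Psi(\sigma)|\le4^rM^{-r}$ for all $\sigma$.

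*Step 4: a deterministic choice.* The function $\tilde\Psi$ is an explicit sum of $M^{O(1)}$ terms, each depending on at most $2r$ entries of $\sigma$. Its conditional expectations can be computed exactly by enumeration. Fix the entries one by one without increasing the conditional expectation. The result satisfies $\tilde\Psi(\sigma)\le\mathbb E\tilde\Psi$, and so
$$\Psi(\sigma)\le\mathbb E\Psi+2\cdot4^rM^{-r}=O(M^{-r/2}).$$
Substituting into (5) proves the lemma. ∎

**Proof of Theorem 3.** We use induction on $k$, for all $c$ at once. If $k=0$ there are no variables, and we return the empty assignment. For $k\ge1$, run Algorithm 1 with Thin given by Lemma 4. Choose a multiple $M=B^{O(1)}$ of $N$ that makes the error in that lemma at most $\eta=\varepsilon/n^2$.

*All calls are ready.* The empty assignment is ready for $\{\mathrm{root}\}$. Suppose that $\rho$ is ready for $I$. A proper subset of $I_1$ or $I_2$ either omits the child of $v$ or omits a node of $I\setminus\{v\}$. In both cases, every variable inside it is inside a proper subset of $I$, and so is assigned by $\rho$.

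A proper subset of $I_3$ either omits a node of $I\setminus\{v\}$, which is covered in the same way, or is contained in $I_1$ or $I_2$. All variables inside $I_1$ or $I_2$ are assigned by $\rho a_1a_2$. Finally, the sets $V(I_i)$ are disjoint subsets of $V(I)$, so no call finds one of its own variables already assigned.

*Accuracy.* The tree of antichains visited does not depend on the assignments. Call an antichain *active* if its calls reach line 4. Each variable belongs to $V(I)$ along one branch of this tree, and each internal node of the network is split at most once along a branch. So there are at most $n^2$ active antichains. Let $e(I)$ be the number of them at or below $I$ in this tree.

We claim that for every ready $\rho$ and every test $\theta$ of degree $c$, the average of $\bar\theta(\rho a)$ over $a\in\mathrm{Sample}(I,\rho)$ is within $e(I)\eta$ of $\bar\theta(\rho)$. Lines 1 and 3 are exact. Otherwise, apply the claim to the loops over $a_3$, $a_2$ and $a_1$ in turn. The average over the candidates is then within $(e(I_1)+e(I_2)+e(I_3))\eta$ of $\bar\theta(\rho)$. Thinning adds at most $\eta$, which proves the claim. At the root, the error is at most $\varepsilon$.

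*Running time.* Write $s(v)$ for the Strahler number of $v$, and let
$$\Phi(I)=\sum_{v\in I}s(v)+(k-|I|)s.$$
Initially $\Phi\le ks$, and $\Phi\ge0$ whenever $V(I)\neq\emptyset$. We have $s(v_1)\le s(v)$ and $s(v_2)<s(v)\le s$. So passing to $I_1$ does not increase $\Phi$, while passing to $I_2$ or $I_3$ decreases it by at least $1$.

Only the last two moves multiply the number of calls, each by at most $M^2$. Hence Thin is called at most $n^2M^{2ks}$ times. By Lemma 4 and the induction hypothesis, each call costs $B^{O(s+1)}\mathrm{poly}(\tau)$. The stated bound follows. ∎

### A.3 Proofs for §4

**Proof of Theorems 1 and 2.** For Theorem 1, run exact evaluation and the interval network side by side. By Lemma 2, the result is $(O(1),P)$-tame with $P=n^{O(1)}$.

For Theorem 2, run exact and actual floating-point evaluation side by side. Any map on a finite set is tame, with one cell per point. So here $P=(n|\mathbb F|)^{O(1)}$. In both cases the leaf maps, defined on all of $\mathbb R$, are also $(O(1),P)$-tame.

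Each event in the theorems is a Boolean function of the signs of boundedly many affine functions of the root value. By (3), its indicator is a combination of tests of bounded degree with bounded coefficient sum. It therefore suffices to approximate all tests of a fixed degree $c$ to within $\varepsilon'=\varepsilon/O(1)$.

We first discretize the inputs. Fix a test and all variables but one. Apply Lemma 1 to the at most $k$ leaves of that variable, and compose with the leaf maps. This partitions $\mathbb R$ into $P^{O_k(1)}$ cells, on each of which the test is the sign of a polynomial of bounded degree. Hence $\mathbb R$ splits into $R=P^{O_k(1)}$ intervals, some of them single points, on which the test is constant.

Replacing the variable by its list of $N$ rationals changes the probability of each interval by at most $4/N$. It thus changes the expectation by at most $4R/N$. Replacing the variables one at a time, with $N=\lceil8nR/\varepsilon'\rceil$, changes it by at most $\varepsilon'/2$ in total.

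Now apply Theorem 3 with tolerance $\varepsilon'/2$. An exact value or interval endpoint is obtained from one value or endpoint of each child, and from $u$ and $\omega$, by $O(1)$ rational operations. The logarithmic height of such a rational is at most the sum of the heights of these operands, plus $O(1)$. Since the expression is a tree, all values have polynomial bit length, and $\tau=\mathrm{poly}(n,N,L)$. This gives the stated size and time bounds. ∎

**Proof of Corollary 1.** Let $t^*$ be the $(\alpha+\varepsilon)$-quantile of $\mathrm{err}$ on the list. If it is finite, accuracy gives $\mathbb P[\mathrm{err}\le t^*]\ge\alpha$. Hence $q(\alpha)\le t^*$, which also holds if $t^*=\infty$. If $q(\alpha+2\varepsilon)$ is finite, the event $\mathrm{err}\le q(\alpha+2\varepsilon)$ has frequency at least $\alpha+\varepsilon$ in the list, so $t^*\le q(\alpha+2\varepsilon)$. The last claim follows from $|\hat f-f|\le\mathrm{err}$. ∎

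### A.4 Proof for §7

**Proof of Proposition 1.** For (a), write conjunction as multiplication and negation as $y\mapsto1-y$.

For (b), Spira's theorem [23] gives in polynomial time an equivalent formula of depth $H=O(\log n)$. Pad it to a complete binary tree of $\wedge$ and $\vee$ gates with literals at the leaves. Let $X$ be uniform on $\{2^{H+1}i:0\le i<2^m\}$. Its bits in positions $H+1,\dots,H+m$ represent the variables of $\varphi$.

Put $G=m+H+5$, and take $p=3G$ fraction bits and exponents in $[-4G,4G]$. We build a chain of operations with constants, acting on a value $y$ that starts at $X$. Apart from the quotient in (6) and the steps of the floor routine, all values are multiples of $2^{-G}$ of magnitude below $2^G$, and are computed exactly.

*Floors.* The floating-point numbers near $W=3\cdot2^{p-1}$ are exactly the integers. So the chain
$$\big((y-(\tfrac12-2^{-G-1}))+W\big)-W$$
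returns $\lfloor y\rfloor$ when $y$ is a multiple of $2^{-G}$. It also returns the floor of a real number of magnitude below $2^G$, at distance at least $2^{2-G}$ from the integers, when applied to its rounded value. This is because the additional rounding errors total at most $2^{1-2G}$. Scaling by powers of two lets us round down to a multiple of $2^h$.

*Literals.* Let $y\ge0$ be an integer and $1\le j\le m+H+1$. Put $\gamma=1+2^{-j}$, and let $\beta$ be the fractional part of $y/2^j$. Then
$$\frac{\lfloor\gamma y\rfloor+\frac12-2^{-j-1}}{\gamma}=y+\frac{\frac12-2^{-j-1}-\beta}{\gamma}. \tag{6}$$
The last term has magnitude between $2^{-j-2}$ and $1/2$. It is negative exactly when bit $j-1$ of $y$ is $1$. Taking the floor and adding $1$ therefore adds the negation of that bit to $y$. To add the bit itself, add $2^{j-1}$ before this routine and subtract it afterwards.

*Gates.* For each subformula $\psi$ of height $h$ we build a chain that maps $y$ to $y+2^h\psi$, provided that $y$ is a multiple of $2^h$ and $0\le y-X\le2^H-2^h$. For $h=0$, use the literal routine. The bound on $y-X$ ensures that the input bits are intact.

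For $h>0$, run the chains of the two children in turn. Their preconditions hold, and together they add $2^{h-1}(\psi_1+\psi_2)$. For $\wedge$, round down to a multiple of $2^h$. For $\vee$, add $2^{h-1}$ before rounding down.

The chain for $\varphi$ has length $O(2^H)$. Subtracting $X$ at its end gives $\hat f=2^H\varphi$. The expression has Strahler number $1$, and $X$ occurs twice. ∎
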